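# A Phase Retrieval Threshold for Directional Estimation of Under-determined Complex-valued Mixing Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Directional methods estimate an $M\times N$ complex mixing matrix from the directions of the mixture samples and discard their norms. We determine, up to $O(\log M)$, how many sources can be identified in this way when the sources have independent uniform phases and an unknown joint distribution of magnitudes. We prove that a nonzero unbiased estimating function of the direction exists if and only if the columns of the mixing matrix do not allow phase retrieval. Almost every matrix allows phase retrieval when $N\ge 4M-4$. For such a matrix, if the source direction has a smooth positive density, every nearby matrix generates exactly the same directional data from other sources in the model. Conversely, for $M\ge5$ and $M\le N\le 4M-2\log_2M-4$, almost every matrix is locally identifiable for generic smooth source distributions, and an explicit contrast estimates it consistently within a neighborhood. When $M-1\ge4$ is a power of two, the identifiability is global and extends to all $N\le4M-6$.**

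***Index Terms*—Blind source separation, directional clustering, identifiability, estimating functions, phase retrieval.**

## I. INTRODUCTION

Under-determined blind source separation usually begins by estimating the mixing matrix. When the sources are sparse, the mixture samples gather near the lines spanned by its columns [1], [2]. Many algorithms therefore retain only the direction of each sample. Examples are K-hyperlines (KHL) [3], mixtures of line orientations [4], angular Gaussian mixtures [5], and the directional sparse filtering (DSF) algorithm of Nguyen, Reju and Khong [6]. DSF minimizes the average of a contrast function, namely a power mean of the cosine distances between a sample and the estimated columns.

The theory of these methods mainly concerns square matrices. Vinnikov and Shalev-Shwartz [7] relate clustering to independent component analysis. The authors of [6] give a stability condition for complex sources with independent uniform phases and possibly dependent magnitudes. For overcomplete dictionaries, Schnass [8] proves local recovery under conditions on coherence and coefficient decay. The general identifiability results for $N>M$ use the norms of the samples. They cover independent sources [9], [10], or up to $(M-1)^2$ sources when several covariance matrices are available [11]. These works leave open whether a better directional contrast could be exact for sources that overlap, and how many such sources the directions can resolve.

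We answer these questions for the source model of [6]. The answer depends on whether $A$ allows *phase retrieval*, that is, whether the numbers $|a_n^H\xi|$ determine every vector $\xi$ up to a phase. Our contributions are as follows.

a) An unbiased directional estimating function other than zero exists exactly when phase retrieval fails (Theorem 1). If it succeeds, every Lipschitz contrast with a nonzero gradient is biased for some independent sources, even after whitening (Corollary 1).

b) If phase retrieval succeeds and the source direction has a smooth positive density, then $A$ is not even locally identifiable from directions (Theorem 2). This applies to almost every $A$ when $N\ge4M-4$.

c) For almost every $A$ and generic smooth source distributions, directions identify $A$ locally up to $N=4M-O(\log M)$. They identify it globally up to $N=4M-6$ when $M-1\ge4$ is a power of two (Theorem 3).

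We take the viewpoint of estimating functions from Amari and Cardoso [12]. It was applied to determined mixtures of variance-dependent sources in [13]. The phase retrieval bounds, the embedding of projective space, and the use of rank-two matrices come from [14]–[16]. To our knowledge, their connection with the identification of mixing matrices is new.

Section II sets up the model. Sections III and IV treat the two sides of the threshold, Section V discusses the resulting numbers of sources, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $[x]$ for the complex line through $x\ne0$, and $\mathbb P_n$ for the space of such lines in $\mathbb C^n$. Densities and means on $\mathbb P_n$ refer to the uniform probability measure $m$. Inside an integral, a line is represented by a unit vector. The symbols $(\cdot)^*$ and $(\cdot)^H$ denote conjugation and conjugate transposition. Hermitian matrices carry the inner product $\operatorname{tr}(BW)$. Smooth means $C^\infty$, and smooth functions converge when all their derivatives converge uniformly.

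### B. The mixing model

The observations are independent copies of $[x]$, where

$$x=As,\qquad A=[a_1,\dots,a_N]\in\mathbb C^{M\times N},\qquad 2\le M\le N. \tag{1}$$

All mixing matrices, including estimates, are assumed to have rank $M$, no zero column, and no two collinear columns. Two matrices are *equivalent* if they agree up to scaling and permutation of the columns.

### C. Source distribution

The sources are *phase-independent* if $s\neq0$ almost surely and the phases of the $s_n$ are uniform, mutually independent, and independent of the magnitudes. The magnitudes may have any joint distribution. This is the model used in the stability analysis of [6]. It includes independent circular sources and Gaussian sources with arbitrary random variances. In particular, it includes the independent generalized Gaussian sources with density proportional to

$$\exp\Big(-\sum_n|s_n/\sigma_n|^p\Big),\qquad p>0,\ \sigma_n>0. \tag{2}$$

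A function on $\mathbb P_N$ is *invariant* if it depends only on $|s_1|,\dots,|s_N|$. Let $\mathcal S$ be the set of smooth, strictly positive, invariant probability densities on $\mathbb P_N$. The density of $[s]$ belongs to $\mathcal S$ for finite mixtures of nondegenerate phase-independent Gaussians. It also does so for (2) after Gaussian noise of any positive variance is added to each source.

If $[s]$ has density $F$, we denote the density of $[As]$ by $R_AF$. The map $R_A$ extends linearly to signed $F$ and preserves the mean. It takes bounded functions to bounded functions, because $R_A1$ is an angular Gaussian density.

### D. Phase retrieval

Let $L(A)$ be the real span of the matrices $a_na_n^H$, and define

$$\mathcal W(A)=\{W=W^H:\ W\ne0,\ \operatorname{rank}W\le2,\ W\perp L(A)\}.$$

Since $A$ has rank $M$, no element of $\mathcal W(A)$ is semidefinite. Each element therefore has signature $(1,1)$ and can be factored as

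$$W=\xi\xi^H-\eta\eta^H,\qquad |a_n^H\xi|=|a_n^H\eta|\ \text{ for all } n, \tag{3}$$

with $\xi,\eta$ linearly independent. We call $(\xi,\eta)$ a *twin pair* of $A$. Thus $A$ allows phase retrieval if and only if $\mathcal W(A)$ is empty [14], [15]. This property is unaffected by whitening.

We use three published facts.

- **(F1)** If $N\ge4M-4$, almost every $A$ allows phase retrieval [16].
- **(F2)** Let $\alpha\le\log_2M$ be the number of ones in the binary expansion of $M-1$. If $N\le4M-2\alpha-4$, no $A$ allows phase retrieval [14], [15].
- **(F3)** If $M=2^k+1$ with $k\ge1$, the projective variety of complex $M\times M$ matrices of rank at most two, which has dimension $4M-5$, has odd degree [16].

## III. LIMITS OF DIRECTIONAL ESTIMATION

### A. Problem formulation

A directional contrast $G$ defines the cost $J(\hat A)=E\{G(\hat A;[x])\}$. If $A$ is a stationary point of $J$ throughout a class of sources, each derivative $\psi$ of $G$ at $A$ must satisfy

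$$E\{\psi([As])\}=0 \tag{4}$$

throughout that class. Our first question is whether such an *unbiased estimating function* $\psi\neq0$ exists.

The second question concerns arbitrary estimators. An $M\times N$ matrix $\hat A$ is *compatible* with the data if $[\hat A\hat s]$ has the distribution of $[As]$ for some phase-independent $\hat s$. We call $A$ *identifiable* if all compatible matrices are equivalent to it. We call it *locally identifiable* if this holds within a neighborhood of $A$.

### B. Existence of estimating functions

A failure of phase retrieval leaves a symmetry in the data.

**Lemma 1.** *If $(\xi,\eta)$ is a twin pair of $A$ and the sources are phase-independent, then $(|\xi^Hx|,|\eta^Hx|)$ and $(|\eta^Hx|,|\xi^Hx|)$ have the same distribution.*

*Proof:* Put $b_n=\xi^Ha_n$ and $c_n=\eta^Ha_n$, so that $|b_n|=|c_n|$. Let $\omega_n=(b_nc_n)^*/|b_n|^2$, with $\omega_n=1$ if $b_n=0$. Since $|\omega_n|=1$, the vector with entries $s_n'=\omega_ns_n^*$ has the distribution of $s$. It satisfies $\xi^HAs'=(\eta^HAs)^*$ and $\eta^HAs'=(\xi^HAs)^*$. ■

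For the converse we use the logarithmic transform of a bounded function $f$ on $\mathbb P_n$,

$$\mathcal Uf(z)=\int\log|z^Hy|^2\,f(y)\,dm(y),\qquad z\in\mathbb C^n\setminus\{0\}.$$

It satisfies $\mathcal Uf(cz)=\mathcal Uf(z)+\log|c|^2\int f\,dm$. We regard it as a function on $\mathbb P_n$ by taking $\|z\|=1$. Substituting $y=As/\|As\|$ gives

$$\mathcal U(R_AF)(\xi)=\mathcal UF(A^H\xi)+\text{const}, \tag{5}$$

where the constant does not depend on $\xi$.

**Lemma 2.** *For $n\ge2$, the transform $\mathcal U$ is a linear homeomorphism of $C^\infty(\mathbb P_n)$. Both $\mathcal U$ and its inverse preserve invariance and zero mean. If $f$ is bounded with zero mean and $\mathcal Uf$ is constant, then $f=0$ almost everywhere.*

*Proof:* See Appendix A. ■

**Lemma 3.** *Let $A$ allow phase retrieval. For every $B$ in a neighborhood of $A$ and every $\varphi\in C^\infty(\mathbb P_M)$, there is a smooth, invariant, zero-mean function $F_{B,\varphi}$ on $\mathbb P_N$ such that*

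$$\mathcal UF_{B,\varphi}(B^H\xi)=\varphi([\xi])+\text{const}. \tag{6}$$

*Moreover, $F_{B,\varphi}\to0$ in $C^\infty$ as $B\to A$ and $\varphi\to0$.*

*Proof:* See Appendix B. ■

**Theorem 1.** *Fix a mixing matrix $A$ and a shape parameter $p>0$.*

1) *If $A$ does not allow phase retrieval, then for every $W\in\mathcal W(A)$ the function $\psi([x])=\operatorname{sign}(x^HWx)$ satisfies (4) for all phase-independent sources.*

2) *If $A$ allows phase retrieval, let $\psi\in L^1(\mathbb P_M)$ satisfy (4) for the independent sources (2), for all $\sigma$ in some nonempty open set. Then $\psi=0$ almost everywhere.*

*Proof:* The first part follows from Lemma 1, since $x^HWx=|\xi^Hx|^2-|\eta^Hx|^2$.

For the second part, put $t_n=\sigma_n^{-p}$ and $\rho(s)=\sum_nt_n|s_n|^p$. Integrating out the radius in (2) shows that the density of $[s]$ is proportional to $\rho^{-2N/p}$. Hence

$$\int\psi([As])\,\rho(s)^{-2N/p}\,dm(s)=0$$

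for an open set of $t$. Differentiating at one such $t$ gives

$$\int\psi([As])\,\rho(s)^{-2N/p}\prod_n\Big(\frac{|s_n|^p}{\rho(s)}\Big)^{j_n}dm(s)=0$$

for all integers $j_n\ge0$. The functions $|s_n|^p/\rho(s)$ determine the magnitudes of a unit vector. By the Stone–Weierstrass theorem, $\int\psi\,R_AF\,dm=0$ for every continuous invariant $F$.

Now let $f$ be any smooth zero-mean function on $\mathbb P_M$, and take $F=F_{A,\mathcal Uf}$. By (5) and (6), $\mathcal U(R_AF-f)$ is constant. Lemma 2 gives $R_AF=f$. Therefore $\psi$ is orthogonal to every such $f$ and is constant almost everywhere. By (4), the constant is zero. ■

### C. Bias of directional contrasts

DSF whitens the data and imposes $\hat A\hat A^H=I$. The obstruction persists under this constraint.

**Corollary 1.** *Let $A$ allow phase retrieval, with $AA^H=I$, and fix $p>0$. Let $G$ be bounded, Lipschitz in $\hat A$ near $A$ uniformly in $[x]$, and differentiable at $A$ for almost every $[x]$. Then one of the following holds.*

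1) *The gradient of $G$ along the constraint vanishes at $A$ for almost every $[x]$.*

2) *There are independent unit-variance sources, each a mixture of two generalized Gaussians of shape $p$, for which $A$ is not a constrained stationary point of $J$.*

*Proof:* Suppose the second alternative fails. Let $\psi$ be a derivative of $G$ at $A$ along the constraint. It is bounded, and by dominated convergence it satisfies (4) for all the stated mixtures.

Choose $\sigma$ so that every source in (2) has variance less than one. Independently for each $n$, and with probability $\delta$, multiply $s_n$ by a constant chosen to make its overall variance one. As $\delta\to0$, these distributions converge to (2) in total variation. Thus (4) holds for an open set of $\sigma$, and Theorem 1 gives $\psi=0$. ■

A contrast that satisfies the first alternative on an open set of matrices has a locally constant cost there for all data with a density. Such a contrast carries no information.

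For DSF and KHL, the second alternative always holds. Indeed, both satisfy $G(Q\hat A;[Qx])=G(\hat A;[x])$ for unitary $Q$. The first alternative would therefore make the Lipschitz function $G(A;\cdot)$ constant. But this function is zero at the columns of $A$ and positive elsewhere.

### D. Loss of identifiability

The next result applies to every estimator based on directions.

**Theorem 2.** *Let $A$ allow phase retrieval and let $F\in\mathcal S$. For every $B$ sufficiently close to $A$, there is $F_B\in\mathcal S$ such that*

$$R_BF_B=R_AF,$$

*and $F_B\to F$ in $C^\infty$ as $B\to A$. The sources corresponding to $F_B$ can be chosen with identity covariance.*

*In particular, $A$ is not locally identifiable. When $N\ge4M-4$, this holds for almost every $A$ and every $F\in\mathcal S$.*

*Proof:* Define

$$\varphi_B([\xi])=\mathcal UF(A^H\xi)-\mathcal UF(B^H\xi).$$

The difference is unchanged by scaling $\xi$, so it is a function on $\mathbb P_M$. Since $A^H$ is injective, Lemma 2 shows that $\varphi_B$ is smooth and tends to zero in $C^\infty$ as $B\to A$.

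Put $F_B=F+F_{B,\varphi_B}$. By Lemma 3, this function is invariant, has mean one, and converges to $F$. It is therefore positive when $B$ is close to $A$. By (6),

$$\mathcal UF_B(B^H\xi)=\mathcal UF(A^H\xi)+\text{const}.$$

Equation (5) and Lemma 2 now give $R_BF_B=R_AF$.

To set the covariance, let $y$ be a phase-independent unit vector whose direction has density $F_B$. Take the source vector $\sqrt{h([y])}\,y$, where $h$ is positive, continuous and invariant. Its covariance is diagonal, with entries $E\{h|y_n|^2\}$. As $h$ varies, these diagonals form a convex cone. The closure of the cone contains every coordinate vector, because $F_B>0$ and $h$ can concentrate near a coordinate axis. Hence the cone contains $(1,\dots,1)$.

The last assertion follows from (F1). ■

If $A$ and $B$ are both semi-unitary and the true sources are white, the two models also have the same mixture covariance. Whitening therefore does not restore identifiability.

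## IV. IDENTIFIABILITY BELOW THE THRESHOLD

### A. A symmetry contrast

For linearly independent $\xi,\eta$ and $t>0$, let

$$\Delta(\xi,\eta,t)=\Pr\{|\xi^Hx|>t|\eta^Hx|\}-\Pr\{|\eta^Hx|>t|\xi^Hx|\}.$$

This quantity depends only on the distribution of $[x]$. We propose the contrast

$$C(\hat A)=\sup\{|\Delta(\xi,\eta,t)|:\ (\xi,\eta)\text{ a twin pair of }\hat A,\ t>0\}, \tag{7}$$

with $\sup\emptyset=0$. Its empirical version $C_K$ replaces the probabilities by frequencies in $K$ samples. By Lemma 1, $C$ vanishes at every compatible matrix, and in particular at $A$, for all phase-independent sources.

Some source distributions have additional symmetries. White Gaussian sources are an example. Call a matrix $W$ of signature $(1,1)$ a *symmetry* if $\Delta(\xi,\eta,t)=0$ for all $t>0$ and all factorizations $W=\xi\xi^H-\eta\eta^H$. A density $F\in\mathcal S$ is *separating* for $A$ if every symmetry of $R_AF$ belongs to $\mathcal W(A)$.

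**Lemma 4.** *For every $A$, the separating densities contain a dense $G_\delta$ subset of $\mathcal S$. They include the direction densities of the independent two-state sources*

$$s_n\sim(1-\theta_n)\,\mathcal{CN}(0,v_n^0)+\theta_n\,\mathcal{CN}(0,v_n^1),\qquad 0<v_n^0<v_n^1, \tag{8}$$

*for almost every $\theta\in(0,1)^N$.*

*Proof:* See Appendix C. ■

It remains to recover $A$ from $\mathcal W(A)$. The Hermitian matrices of signature $(1,1)$ form a real manifold of dimension $4M-4$. Call $W\in\mathcal W(A)$ *regular* if the $N$ forms $W\mapsto a_n^HWa_n$ are linearly independent on the tangent space of this manifold at $W$. Near a regular point, $\mathcal W(A)$ is a manifold of dimension

$$d=4M-4-N.$$

By the implicit function theorem, regular points persist under small changes of $A$.

**Lemma 5.** *Let $M\ge3$ and $N\le\min\{4M-6,(M-1)^2\}$. There is a null set $\mathcal N$ such that every $A\notin\mathcal N$ has the following properties.*

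1) *If a Hermitian matrix is orthogonal to a semialgebraic subset of $\mathcal W(A)$ of dimension at least $d$, then it belongs to $L(A)$.*

2) *The only rank-one matrices in $L(A)$ are the multiples of the $a_na_n^H$.*

3) *If $\mathcal W(A)$ is nonempty, it contains a regular point.*

*Proof:* See Appendix D. ■

### B. Identifiability and consistency

**Theorem 3.** *Let $M\ge3$ and $N\le\min\{4M-6,(M-1)^2\}$. Suppose that $A\notin\mathcal N$ does not allow phase retrieval and that the source density is separating for $A$. Let $\mathcal A$ be one of the following sets of $M\times N$ mixing matrices:*

a) *a sufficiently small neighborhood of $A$;*

b) *all matrices outside $\mathcal N$, provided $N\le4M-2\alpha-4$;*

c) *all matrices, provided $N\le2^{k+2}-2$, where $k=\lfloor\log_2(M-1)\rfloor$.*

*In cases b) and c), the failure of phase retrieval is automatic. In all three cases, every compatible matrix in $\mathcal A$ is equivalent to $A$.*

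*Furthermore, let $\mathcal K\subset\mathcal A$ be compact and contain $A$, and let $\hat A_K$ minimize $C_K$ over $\mathcal K$ to within $1/K$. Then, almost surely, every limit point of $\hat A_K$ is equivalent to $A$.*

*Proof:* We prove the following claim:

$$\hat A_i\to\hat A\in\mathcal A\ \text{ and }\ C(\hat A_i)\to0\quad\Longrightarrow\quad \hat A\text{ is equivalent to }A. \tag{9}$$

Let $T=\mathcal W(\hat A)\cap\mathcal W(A)$, which is a semialgebraic cone.

*Step 1: Limits of twins lie in $T$.* Suppose that $W_i\in\mathcal W(\hat A_i)$ converge, along a subsequence, to $W\neq0$. Then $W\in\mathcal W(\hat A)$. The invertible matrices act transitively by congruence on the matrices of signature $(1,1)$, and the orbit map is a submersion. Hence $W_i=Q_iWQ_i^H$ for some $Q_i\to I$.

For any factorization $(\xi,\eta)$ of $W$, the pair $(Q_i\xi,Q_i\eta)$ is a twin pair of $\hat A_i$. Since $[x]$ has a density, $\Delta$ is continuous in $(\xi,\eta)$. Thus $C(\hat A_i)\to0$ implies $\Delta(\xi,\eta,t)=0$. So $W$ is a symmetry, and the separating property gives $W\in T$.

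*Step 2: $\dim T\ge d$ in cases a) and b).* In case a), $\mathcal W(\hat A)$ has a regular point by Lemma 5 and persistence. In case b), the same follows from (F2) and Lemma 5. Near that point, $\mathcal W(\hat A)$ is a $d$-dimensional manifold. By the implicit function theorem, each nearby point of this manifold is a limit of points of $\mathcal W(\hat A_i)$. Step 1 gives $\dim T\ge d$.

*Step 3: $\dim T\ge d$ in case c).* Put $M'=2^k+1\le M$, so that $N\le4M'-6$. Fix a subspace $E\subset\mathbb C^M$ of dimension $M'$, and consider the Hermitian matrices with range in $E$.

Any $4M'-5$ real linear equations on these matrices have a nonzero solution of rank at most two. Indeed, by (F3), general equations have an odd number of complex projective solutions. The involution $W\mapsto W^H$ permutes these solutions and must fix one. Compactness extends the conclusion to all equations. In particular, phase retrieval fails for every $M\times N$ matrix.

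Apply this to the $N$ equations defining $L(\hat A_i)^\perp$ together with any $4M'-5-N$ further equations. Normalize the solutions and take a limit. By Step 1, the part of $T$ with range in $E$ meets every linear subspace of codimension $4M'-5-N$. A semialgebraic cone with this property has dimension at least $4M'-4-N$, since a general subspace would miss a smaller cone.

The subspaces $E$ form a manifold of real dimension $2M'(M-M')$. Those containing the range of a given rank-two matrix form one of dimension $2(M'-2)(M-M')$. Counting the pairs $(E,W)$ gives

$$\dim T\ge(4M'-4-N)+4(M-M')=d.$$

*Step 4: Recovery of the columns.* Each $\hat a_n\hat a_n^H$ is orthogonal to $T$. By the first part of Lemma 5 it lies in $L(A)$, and by the second part $\hat a_n$ is collinear with a column of $A$. No two columns of $\hat A$ are collinear, so $\hat A$ is equivalent to $A$. This proves (9).

A compatible matrix has $C=0$, so a constant sequence in (9) gives identifiability.

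For consistency, all events in (7) have the form $\{x^HBx>0\}$ with $B$ Hermitian. They form a class of VC dimension at most $M^2$. Hence $\sup|C_K-C|\to0$ almost surely [17]. Since $C(A)=0$, it follows that $C(\hat A_K)\to0$, and (9) applies to every convergent subsequence. ■

## V. THE NUMBER OF IDENTIFIABLE SOURCES

For $M\ge5$, we have $(M-1)^2>4M-6$, so the quadratic restriction in Theorem 3 is inactive. For $M=2^k+1\ge5$, case c) covers all $N\le4M-6$, while Theorem 2 covers all $N\ge4M-4$. Only one value of $N$ remains undecided. Table I lists some values.

**TABLE I.** Numbers of sources for almost every $A$. The two middle ranges of identifiability assume a separating density.

| $M$ | Identifiable for $N\le$ | Locally identifiable for $N\le$ | Not locally identifiable, for any $F\in\mathcal S$, for $N\ge$ | $(M-1)^2$ |
|---|---|---|---|---|
| 5 | 14 | 14 | 16 | 16 |
| 8 | 14 | 22 | 28 | 49 |
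| 9 | 30 | 30 | 32 | 64 |
| 16 | 30 | 52 | 60 | 225 |
| 17 | 62 | 62 | 64 | 256 |

The last column shows the cost of normalization. Suppose that we observe finitely many blocks of data whose source power vectors span $\mathbb R^N$. The block covariances then span $L(A)$, which determines almost every $A$ for $N\le(M-1)^2$ [11]. If the samples are normalized and the block densities belong to $\mathcal S$, Theorem 2 applies to all blocks at once. Discarding the norms thus reduces the number of identifiable sources from quadratic to linear in $M$.

The two matrix sizes emphasized in [6] lie on opposite sides of the threshold. Almost every $16\times20$ matrix is globally identifiable for separating sources. Almost every $2\times4$ matrix allows phase retrieval. At that size, Corollary 1 shows that no choice of the power-mean exponent makes DSF exact for all independent sparse sources.

Three limits of the results should be noted.

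- Theorem 2 allows the alternative sources to have dependent magnitudes. It does not exclude an estimator that exploits their independence. The impossibility statements in Theorem 1 and Corollary 1 hold already for independent sources.
- Theorem 2 requires a smooth density. Exact single-source samples, for example, reveal the columns for any $N$. Adding any Gaussian floor to sources with all moments finite removes this effect.
- Theorem 3 is a statistical guarantee. We do not claim that (7) can be minimized efficiently.

## VI. CONCLUSIONS

For phase-independent sources, the directions of a complex mixture satisfy a distribution-free linear constraint exactly when the mixing matrix fails phase retrieval. When phase retrieval succeeds, no smooth positive source density makes the matrix locally identifiable. For generic matrices and generic smooth sources, the transition in local identifiability occurs at $N=4M-O(\log M)$. When $M-1\ge4$ is a power of two, the transition is located to within one source, and identifiability below it is global.

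## APPENDIX A
## PROOF OF LEMMA 2

The computation is a standard use of the Funk–Hecke formula. The space $L^2(\mathbb P_n)$ is the orthogonal sum of the spaces $\mathcal H_\ell$ of spherical harmonics of bidegree $(\ell,\ell)$. The normalized zonal function of $\mathcal H_\ell$ is

$$P_\ell^{(n-2,0)}(2u-1)\Big/\binom{\ell+n-2}{\ell},\qquad u=|z^Hy|^2,$$

where $P_\ell^{(n-2,0)}$ is a Jacobi polynomial [18]. Under $m$, the variable $u$ has density $(n-1)(1-u)^{n-2}$. By Rodrigues' formula, $\mathcal U$ acts on $\mathcal H_\ell$ as multiplication by

$$\lambda_\ell=\frac{(n-1)(-1)^\ell}{\ell!\binom{\ell+n-2}{\ell}}\int_0^1\log u\;\frac{d^\ell}{du^\ell}\big[u^\ell(1-u)^{\ell+n-2}\big]\,du .$$

Clearly $\lambda_0<0$. For $\ell\ge1$, integrate by parts $\ell$ times. All boundary terms vanish, and we obtain

$$\lambda_\ell=\frac{(-1)^{\ell-1}}{\ell\binom{\ell+n-1}{\ell}} .$$

Thus no multiplier is zero, and both $\lambda_\ell$ and $1/\lambda_\ell$ are polynomially bounded.

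The $C^\infty$ topology is given by the Sobolev norms, which weight the components in $\mathcal H_\ell$ by powers of $1+\ell$. Hence $\mathcal U$ is a homeomorphism of $C^\infty(\mathbb P_n)$. It commutes with unitary transformations and acts diagonally on the $\mathcal H_\ell$, so it and its inverse preserve invariance and zero mean. Finally, if $\mathcal Uf$ is constant, all components of $f$ with $\ell\ge1$ vanish. A zero-mean $f$ is then zero. ■

## APPENDIX B
## PROOF OF LEMMA 3

Define $\iota_B:\mathbb P_M\to\mathbb R^N$ by

$$\iota_B([\xi])=\big(|b_n^H\xi|^2/\|B^H\xi\|^2\big)_{n=1}^N,$$

where the $b_n$ are the columns of $B$.

As in [14], the map $\iota_A$ is an embedding. It is injective because $A$ allows phase retrieval. Suppose its differential at $\xi$ annihilates a nonzero tangent vector $\eta\perp\xi$. Then, for some real $c$,

$$a_n^H(\xi\eta^H+\eta\xi^H-c\,\xi\xi^H)a_n=0\quad\text{for all }n.$$

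The matrix in parentheses is nonzero and has rank at most two. This contradicts $\mathcal W(A)=\emptyset$.

The tubular neighborhood theorem gives an open set $O$ containing the image of $\iota_A$ and a smooth map $\varrho:O\to\mathbb P_M$ with $\varrho\circ\iota_A=\mathrm{id}$. Choose a smooth cutoff $\chi$ with compact support in $O$ that equals one near this image.

For $B$ close to $A$, we have $\chi\circ\iota_B=1$, and $\varrho\circ\iota_B$ is a diffeomorphism of $\mathbb P_M$. Its inverse tends to the identity in $C^\infty$ as $B\to A$. Define

$$\Psi=\chi\cdot\big(\varphi\circ(\varrho\circ\iota_B)^{-1}\circ\varrho\big),\qquad \Phi([z])=\Psi\Big(\frac{|z_1|^2}{\|z\|^2},\dots,\frac{|z_N|^2}{\|z\|^2}\Big).$$

Then $\Phi$ is smooth and invariant on $\mathbb P_N$, and $\Phi([B^H\xi])=\varphi([\xi])$. Put

$$F_{B,\varphi}=\mathcal U^{-1}\Big(\Phi-\int\Phi\,dm\Big).$$

This function is invariant and has zero mean. Its transform is therefore unchanged by scaling the argument, and (6) follows. The convergence statement follows from the formula for $\Psi$ and the continuity of $\mathcal U^{-1}$. ■

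## APPENDIX C
## PROOF OF LEMMA 4

For $v\in(0,\infty)^N$, the direction of $\mathcal{CN}(0,\operatorname{diag}v)$ has density

$$F_v([s])=\Big(\prod_nv_n\Big)^{-1}\Big(\sum_n|s_n|^2/v_n\Big)^{-N},\qquad\|s\|=1.$$

We first show that a finite combination

$$F=\sum_j\pi_jF_{v^{(j)}}\in\mathcal S \tag{10}$$

is separating under two conditions: the vectors $v^{(j)}$ span $\mathbb R^N$, and different subsets of the real weights $\pi_j$ have different sums. Negative weights are allowed.

Let $W=\xi\xi^H-\eta\eta^H$ be a symmetry. For real $|\tau|<1$, the pair $(\xi+\tau\eta,\eta+\tau\xi)$ is a factorization of $(1-\tau^2)W$. The logarithm of

$$|(\xi+\tau\eta)^Hx|^2\big/|(\eta+\tau\xi)^Hx|^2$$

is therefore symmetric about zero. It is integrable because the directional density is bounded, so its mean is zero.

Put $\Sigma_j=A\operatorname{diag}(v^{(j)})A^H$, and let

$$\kappa_j=\xi^H\Sigma_j\xi,\qquad\beta_j=\Re\{\xi^H\Sigma_j\eta\},\qquad\gamma_j=\eta^H\Sigma_j\eta.$$

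For $x\sim\mathcal{CN}(0,\Sigma)$, the mean of $\log|z^Hx|^2$ is $\log(z^H\Sigma z)$ plus a universal constant. Consequently,

$$\sum_j\pi_j\log\frac{\kappa_j+2\beta_j\tau+\gamma_j\tau^2}{\gamma_j+2\beta_j\tau+\kappa_j\tau^2}=0,\qquad|\tau|<1. \tag{11}$$

Since $\Sigma_j$ is positive definite, the numerator and denominator each have one simple root in the upper half-plane. Call these roots $\omega_j$ and $\omega_j'$. They satisfy $|\omega_j|^2=\kappa_j/\gamma_j$ and $|\omega_j'|^2=\gamma_j/\kappa_j$.

The derivative of (11) is an identity between rational functions. Its residue at any $\omega$ in the upper half-plane gives

$$\sum_{j:\,\omega_j=\omega}\pi_j=\sum_{j:\,\omega_j'=\omega}\pi_j .$$

The two index sets must coincide, so $\omega_j=\omega_j'$ for every $j$. Hence $\operatorname{tr}(W\Sigma_j)=\kappa_j-\gamma_j=0$. The $\Sigma_j$ span $L(A)$, and so $W\in\mathcal W(A)$.

The sources (8) give a combination (10) with $2^N$ states. Their variance vectors span $\mathbb R^N$. Their weights are linearly independent polynomials in $\theta$, so the subset sums are distinct for almost every $\theta$.

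Next we prove density. Differentiating $(\prod_nv_n)F_v$ with respect to the variables $1/v_n$ at $v=(1,\dots,1)$ produces nonzero multiples of all monomials in the $|s_n|^2$. The $C^\infty$-closed span of the $F_v$ therefore contains all invariant polynomials. These are dense among smooth invariant functions, as is seen by truncating the harmonic expansion. Every $F\in\mathcal S$ can thus be approximated by combinations (10). Adding small terms and perturbing the weights secures the two conditions while preserving positivity and mean one.

Finally, cover the matrices of signature $(1,1)$ outside $\mathcal W(A)$ by countably many compact subsets. For each subset, the densities having a symmetry in it form a closed set. This follows from the joint continuity of $\Delta$ in $(F,\xi,\eta)$ and the lifting of factorizations in Step 1 of the proof of Theorem 3. The separating densities are the complement of the union of these closed sets, and hence form a $G_\delta$ set. ■

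## APPENDIX D
## PROOF OF LEMMA 5

For the first two parts, we treat $a_n$ and $b_n=a_n^*$ as independent complex parameters. A nonzero polynomial in $(A,A^*)$ vanishes only on a null set. Any property valid on a nonempty Zariski-open set of parameters therefore holds for almost every $A$.

*Part 1.* Let $X$ be the affine variety of complex $M\times M$ matrices of rank at most two. Its ideal is generated by the $3\times3$ minors. Its coordinate ring $\mathcal R$ is a Cohen–Macaulay domain of dimension $4M-4$, and $X$ is smooth at the matrices of rank two [19]. Put

$$f_n(W)=b_n^TWa_n,\qquad V=\{W\in X:f_1(W)=\dots=f_N(W)=0\}.$$

For fixed $W\neq0$, each equation $f_n=0$ has codimension one in its own parameters $(a_n,b_n)$. Counting dimensions in the incidence variety gives $\dim V\le d$ for general parameters. Equality holds by Krull's theorem.

The same count controls two exceptional subsets of $V$.

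- The rank-one matrices contribute dimension at most $2M-1-N\le d-3$.
- The rank-two matrices with $Wa_n=0$ and $W^Tb_n=0$ for some $n$ contribute dimension at most $d-3$. Here the conditions on $(a_n,b_n)$ have codimension four instead of one.

At every other nonzero point, each $f_n$ has a nonzero derivative in its own parameters. By generic smoothness, the $f_n$ then have independent differentials on $X$ at all these points of $V$, for general parameters. The origin has codimension $d\ge2$ in $V$.

It follows that $\mathcal R/(f_1,\dots,f_N)$ is Cohen–Macaulay and regular in codimension one. By Serre's criterion it is normal, and hence a product of domains. It is graded with degree-zero part $\mathbb C$, so it is a single domain. Thus $V$ is irreducible, and its ideal is generated by the $f_n$ and the cubic minors. The only linear forms vanishing on $V$ are combinations of the $f_n$.

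A semialgebraic set has the same dimension as its Zariski closure [20]. A subset of $\mathcal W(A)$ of dimension at least $d$ is therefore Zariski dense in $V$. A Hermitian matrix orthogonal to this subset is a complex combination of the $a_na_n^H$. Taking Hermitian parts shows that it lies in $L(A)$.

*Part 2.* We use the generalized trisecant lemma [21, Prop. 2.6]. For an irreducible nondegenerate projective variety of codimension $c$, the span of at most $c$ general points meets the variety only in those points. The rank-one $M\times M$ matrices form such a variety with $c=(M-1)^2$, which proves the assertion. This is also the mechanism behind the bound in [11].

*Part 3.* Let $\mathcal I$ be the set of pairs $(W,A)$ with $W\in\mathcal W(A)$. Let $\mathcal I_0\subset\mathcal I$ be the subset on which $Wa_n\ne0$ for all $n$.

The set $\mathcal I_0$ is dense in $\mathcal I$. Indeed, if $Wa_n=0$, replace $a_n$ by $a_n+\varepsilon y$, where $y^HWy=0$ and $Wy\ne0$. Such a vector $y$ exists because $W$ is indefinite.

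The projection of $\mathcal I$ to the space of matrices $A$ therefore lies in the closure of the projection of $\mathcal I_0$. The latter projection is semialgebraic, so its closure adds only a null set [20]. Hence almost every $A$ with $\mathcal W(A)\ne\emptyset$ has a point $(W,A)\in\mathcal I_0$.

On $\mathcal I_0$, each equation $a_n^HWa_n=0$ has a nonzero derivative in $a_n$. By parametric transversality, for almost every $A$ all such points $W$ are regular. We take $\mathcal N$ to be the union of the exceptional sets in the three parts. ■
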